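# A Short Proof of the Classification of Tractability for Spatial Congruence

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebra MC-4 describes whether one plane region can be moved rigidly onto, or into, another. Cristani (1999) classified its subsets: satisfiability is polynomial for those contained in one of three subalgebras, of 14, 10 and 9 relations, and NP-complete for all others.

We give a short proof of this classification, taking regions to be nonempty, bounded and regular closed. One reduction from Betweenness covers every hard subset, and one propagation algorithm covers both nontrivial tractable subalgebras. No subsets are enumerated and no closures are computed. The running time is quadratic for the two smaller subalgebras and cubic for the largest. We do not recover the quadratic bound originally stated for the largest, and we show that it would imply quadratic-time triangle detection.

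## 1. Introduction

A classification of tractability says which kinds of qualitative information can be combined without making reasoning hard. Such results are often obtained by finding a few hard sets of relations and then checking, by machine, that every remaining set generates one of them. This locates the boundary but does little to explain it.

The purpose of this paper is to explain the boundary for MC-4, the algebra of spatial congruence. The source of hardness can already be seen with four shapes.

**Example 1**

A workshop has three templates $x,y,z$, and of any two of them one fits inside the other. A fourth template $u$ can be nested with $x$, but with neither $y$ nor $z$. Then $x$ is not the middle one of the three. For if it were, either $u$ would fit inside $x$, and so inside the largest, or $x$ would fit inside $u$, and so would the smallest. A fifth template can exclude $z$ in the same way, forcing $y$ to lie between $x$ and $z$.

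□

For bounded regular closed regions, we prove that satisfiability over a set $S$ of relations is polynomial if $S$ lies in one of Cristani's subalgebras $M_{72}$, $M_{99}$, $M_{81}$, and NP-complete otherwise. If $S$ lies in none of them, we pick one relation outside each. These three relations are exactly what is needed to express Example 1. The only hardness result we import is the NP-completeness of Betweenness.

Section 2 discusses earlier work. Section 3 defines the algebra, translates it into partial orders and proves hardness. Section 4 treats the tractable subclasses and completes the classification. Section 5 concludes.

## 2. Previous Work

Cristani (1999) derives hardness from results on RCC-5. He lists 102 subalgebras by running a program on all $2^{16}$ subsets of MC-4, and proves tractability through generating sets and tables of contradictions. He points out that MC-4 has the composition table of partially ordered time, and credits the three subalgebras to Anger, Mitra and Rodriguez (1999).

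The closest other work is the classification for partially ordered time by Broxvall and Jonsson (1999, 2003). As we recall it, their hardness argument also starts from Betweenness, and maximality then follows by a case analysis over sets of relations. We have not rechecked those texts, and claim no priority for the use of Betweenness. Kompatscher and Pham (2016) prove a dichotomy for all finite quantifier-free constraint languages over partial orders, using Ramsey theory and universal algebra.

Several ideas used below are known.

- The argument of Example 1 is the forcing rule for transitive orientations (Gallai, 1967). With only strict comparability and incomparability constraints, satisfiability is the comparability sandwich problem, which is NP-complete (Golumbic, Kaplan, & Shamir, 1995).
- Our algorithm is forward chaining on Horn clauses over $\le$, whose tractability is discussed by Kompatscher and Pham (2016). On $M_{81}$ it becomes the strong-component test for the point algebra (van Beek, 1992).
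- Krokhin, Jeavons and Jonsson (2003) replaced machine enumeration by uniform descriptions of the tractable classes in Allen's algebra.
- Containment up to rigid motion was studied as a partial order by Santoro, Sidney, Sidney and Urrutia (1989). Representing a poset by its principal down-sets is classical.

The simplification offered here lies in Lemmas 3 and 5. The first is a single gadget that works for any three relations lying outside the three classes, so no analysis of subsets is needed. The second proves both nontrivial tractability results at once. Lemma 1 supplies actual regions for the solutions.

## 3. The Spatial Algebra MC-4

A *region* is a nonempty bounded subset of $\mathbb R^2$ that is the closure of its interior. Some restriction such as boundedness is needed to keep the basic relations disjoint, since a half-plane is congruent to a proper part of itself. A *motion* is a rotation followed by a translation. The four basic relations between regions $A$ and $B$ are as follows.

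| Name | Meaning | Symbol |
|---|---|---|
| CG | some motion maps $A$ onto $B$ | $=$ |
| CGPP | some motion maps $A$ onto a proper subset of $B$ | $<$ |
| CGPP$^{-1}$ | some motion maps $B$ onto a proper subset of $A$ | $>$ |
| CNO | none of these | $\parallel$ |

MC-4 consists of the 16 sets of basic relations, each read as a disjunction. A relation *allows* its members.

A *network* on $S\subseteq$ MC-4 is a finite set of constraints $x\,R\,y$ with $R\in S$. The problem MSAT($S$) asks whether regions can be assigned to the variables so that all constraints hold. Our reductions put at most one constraint on each ordered pair, so the results also hold when networks are defined as labelled directed graphs.

The symbols in the table can be interpreted in any poset, with $\parallel$ meaning incomparability. Equal elements count as comparable.

**Lemma 1** *A network has a solution in regions iff it has a solution in some poset.*

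**Proof**

Write $A\le B$ if some motion maps $A$ into $B$. This is a preorder. If a region $A$ is a proper subset of a region $B$, then $\operatorname{int}B\setminus A$ is open and nonempty, so $A$ has smaller area. Hence $A\le B\le A$ holds exactly when $A$ and $B$ are congruent. The congruence classes therefore form a poset in which the four basic relations are $=,<,>,\parallel$.

Conversely, it suffices to represent a finite poset $P$. Take a solid scalene triangle $\Delta$. Along one side, away from the vertices, mark pairwise disjoint small triangular notches, one for each $q\in P$. Let $A_p$ be the closed polygon obtained by cutting out the notches of all $q\not\le p$. Then $A_p\subseteq A_r$ iff every $q\le p$ satisfies $q\le r$, that is, iff $p\le r$.

Suppose a motion $g$ maps $A_p$ into $A_r$. Both polygons have convex hull $\Delta$, so $g(\Delta)\subseteq\Delta$, and equality follows by area. Since $\Delta$ is scalene, $g$ is the identity. Thus $A_p\le A_r$ iff $p\le r$.

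□

From now on we work with posets. In particular MSAT($S$) is in NP, since a preorder on the variables serves as a certificate.

Call a relation *one-sided* if it is contained in $\{<,=\}$ or in $\{>,=\}$. The three classes are

$$
\begin{aligned}
M_{72}&=\{R : R \text{ is empty or allows } =\},\\
M_{99}&=\{R : R \text{ is one-sided or allows } \parallel\},\\
M_{81}&=\{R : R \text{ is one-sided or allows both } < \text{ and } >\}.
\end{aligned}
$$

They have 9, 14 and 10 members, and are the classes so named by Cristani (1999). (His displayed list for $M_{99}$ omits $\{<,>,\parallel\}$, which is one of its generators.) The definitions tell us what a relation outside each class looks like:

- a relation $C\notin M_{99}$ allows both $<$ and $>$, but not $\parallel$;
- a relation $N\notin M_{81}$ allows $\parallel$, but not both $<$ and $>$;
- a relation $D\notin M_{72}$ is nonempty and does not allow $=$.

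To build solutions we use one elementary operation. Given a downward closed subset $L$ of a poset, we may add a new maximal point lying above exactly the elements of $L$. This changes no relation between old points. We write $p^+$ for such a point when $L=\{q:q\le p\}$. Dually, $p^-$ is a new minimal point lying below exactly the elements $q\ge p$.

An instance of *Betweenness* is a finite set $X$ with a collection of triples $(x,y,z)$ of distinct elements. The question is whether some linear order on $X$ has $x<y<z$ or $z<y<x$ for every triple. This problem is NP-complete (Opatrny, 1979).

**Lemma 2** *If $C\notin M_{99}$, then satisfiability of networks using $C$ and $\parallel$ is NP-hard.*

**Proof**

Take the elements of $X$ as variables. For each triple $(x,y,z)$, introduce fresh variables $u,v$ and the constraints

$$
x\,C\,y,\quad y\,C\,z,\quad x\,C\,z,\qquad
u\,C\,x,\quad u\parallel y,\quad u\parallel z,\qquad
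v\,C\,z,\quad v\parallel x,\quad v\parallel y.
$$

In any solution, $x,y,z$ are pairwise comparable. If $y\le x\le z$ or $z\le x\le y$, then $u$, being comparable with $x$, is comparable with $y$ or $z$, which is forbidden. So $x$ is strictly below both $y$ and $z$, or strictly above both. Likewise, because of $v$, the point $z$ is strictly below or strictly above both $x$ and $y$. Hence $x<y<z$ or $z<y<x$. Any linear order on $X$ extending the strict order of the assigned values solves the instance.

Conversely, start from a linear order solving the instance, and treat the triples in turn. If $x<y<z$, add $u=x^+$ and $v=z^-$. If $z<y<x$, add $u=x^-$ and $v=z^+$. All constraints then hold.

□

It remains to express $\parallel$. Given $N\notin M_{81}$, write $a\,I\,b$ for the two constraints $a\,N\,b$ and $b\,N\,a$. Then $a\,I\,b$ holds when $a\parallel b$, and fails when $a<b$ or $a>b$.

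**Lemma 3** *Let $C\notin M_{99}$, $N\notin M_{81}$ and $D\notin M_{72}$. Every solution of*

$$
x\,I\,y,\qquad s\,I\,x,\quad s\,C\,y,\qquad t\,I\,y,\quad t\,C\,x,\qquad s\,D\,t \tag{1}
$$

*has $x\parallel y$. Conversely, if $x\parallel y$ in a poset, then points $s,t$ satisfying (1) can be added without changing any old relation.*

**Proof**

By $x\,I\,y$, either $x\parallel y$ or $x=y$. Suppose $x=y$. Then $s$ is comparable with $x$ by $C$, but not strictly so by $I$, whence $s=x$. Likewise $t=x$. This contradicts $s\,D\,t$.

Now let $x\parallel y$. Add $s=y^-$, so that $s<y$ and $s\parallel x$. Then add a maximal point $t$ above either $\{q:q\le x\}$ or $\{q:q\le x\}\cup\{s\}$. Both sets are downward closed, because $s$ is minimal, and neither contains $y$. So $t>x$ and $t\parallel y$, and the first five conditions of (1) hold.

The two choices give $s\parallel t$ and $s<t$ respectively. Exchanging the roles of $(x,s)$ and $(y,t)$ gives $s>t$. At least one of these three relations is allowed by $D$.

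□

**Theorem 1** *If $S$ is contained in none of $M_{72}$, $M_{99}$, $M_{81}$, then* MSAT($S$) *is NP-complete. In particular,* MSAT(MC-4) *is NP-complete.*

**Proof**

Choose $C\in S\setminus M_{99}$, $N\in S\setminus M_{81}$ and $D\in S\setminus M_{72}$, not necessarily distinct. In the network of Lemma 2, replace each $\parallel$ constraint by a copy of (1) with fresh $s,t$. By Lemma 3, applied to one copy at a time, the resulting network on $S$ is satisfiable iff the original one is. The construction takes polynomial time, and membership in NP was noted above.

□

## 4. Maximal Tractable Subclasses of MC-4

We first check that the three classes are subalgebras, although the complexity arguments do not need closure under composition.

Composition $\otimes$ distributes over unions, and $=$ is neutral. The rest of its table (Cristani, 1999, Table 1) is as follows. Each of $<$ and $>$ is idempotent. Composing $<$ with $>$ in either order, or $\parallel$ with itself, gives the universal relation. Composing $\parallel$ with $<$ in either order gives $\{<,\parallel\}$, and similarly for $>$.

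**Lemma 4** *Each of $M_{72}$, $M_{99}$, $M_{81}$ is closed under converse, intersection and composition.*

**Proof**

Converse and intersection are immediate, as is composition in $M_{72}$. The composition of two one-sided relations is one-sided or universal. The composition of two nonempty relations allows each of $<,>,\parallel$ that either factor allows. An empty factor gives the empty relation. These facts cover $M_{99}$ and $M_{81}$.

□

Below, $n$ is the number of variables, so a network has $O(n^2)$ constraints.

### 4.1 The Subclass $M_{72}$

**Theorem 2** MSAT($M_{72}$) *can be decided in $O(n^2)$ time.*

**Proof**

If some label is empty, there is no solution. Otherwise, assign the same region to every variable.

□

### 4.2 The Subclass $M_{99}$

The following algorithm records only the inequalities that every solution must satisfy.

> **ALGORITHM CONSISTENCY**
>
> **INPUT:** A network $\mathcal T$ on $M_{99}$, or a network $\mathcal T$ on $M_{81}$.
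>
> **OUTPUT:** *Yes* if $\mathcal T$ is satisfiable, *no* otherwise.
>
> 1. For each constraint $x\,R\,y$, add its converse $y\,R^{-1}\,x$.
> 2. Compute the least preorder $\sqsubseteq$ on the variables such that, for each constraint $x\,R\,y$:
>    - (a) if $R\subseteq\{<,=\}$, then $x\sqsubseteq y$;
>    - (b) if $R$ does not allow $>$ and $y\sqsubseteq x$, then $x\sqsubseteq y$.
> 3. Return *no* if some constraint $x\,R\,y$ has $x\sqsubseteq y\sqsubseteq x$ while $R$ does not allow $=$. Otherwise return *yes*.

Let $P$ be the poset obtained from $\sqsubseteq$ by identifying $x$ and $y$ whenever $x\sqsubseteq y\sqsubseteq x$.

**Lemma 5** *If the algorithm returns* no, *then $\mathcal T$ is unsatisfiable. If it returns* yes, *then for each constraint $x\,R\,y$:*

1. *if $x,y$ are comparable in $P$, the constraint holds in $P$;*
2. *if $x,y$ are incomparable in $P$, then $R$ is not one-sided.*

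**Proof**

The preorder that any solution induces on the variables obeys (a) and (b), so it contains $\sqsubseteq$. Thus $x\sqsubseteq y\sqsubseteq x$ forces $x$ and $y$ to take equal values, and the answer *no* is correct.

Suppose the answer is *yes*. If $x=y$ in $P$, then $R$ allows $=$ by Step 3. If $x>y$ in $P$, then $R$ allows $>$ by (b). If $x<y$, apply (b) to the converse constraint. Finally, if $R$ is one-sided, then (a), applied to the constraint or its converse, makes $x$ and $y$ comparable.

□

**Theorem 3** MSAT($M_{99}$) *can be decided in $O(n^3)$ time.*

**Proof**

A relation of $M_{99}$ that is not one-sided allows $\parallel$. So, by Lemma 5, $P$ is a solution whenever the answer is *yes*.

To perform Step 2, start from the diagonal and the pairs given by (a), and keep a queue of newly derived pairs. Each of the at most $n^2$ pairs enters the queue once. Its consequences under transitivity and (b) are found in $O(n)$ time.

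□

### 4.3 The Subclass $M_{81}$

**Theorem 4** MSAT($M_{81}$) *can be decided in $O(n^2)$ time.*

**Proof**

A relation of $M_{81}$ that is not one-sided allows both $<$ and $>$. So, by Lemma 5, any linear extension of $P$ is a solution whenever the answer is *yes*.

A relation of $M_{81}$ that does not allow $>$ is contained in $\{<,=\}$, so rule (b) is redundant. Hence $\sqsubseteq$ is reachability in the digraph given by (a). Step 3 needs only the strong components of this digraph, which can be found in time linear in its size (Tarjan, 1972).

□

### 4.4 The Complete Classification

**Theorem 5** *Let $S\subseteq$ MC-4, interpreted over nonempty bounded regular closed plane regions. If $S$ is contained in $M_{72}$, $M_{99}$ or $M_{81}$, then* MSAT($S$) *is polynomial. Otherwise it is NP-complete. Consequently, if* P $\ne$ NP, *these three subalgebras are exactly the maximal tractable subclasses, and $M_{99}$ is the only one containing all basic relations.*

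**Proof**

The dichotomy is Theorems 1–4. Each of $\{<,=,>\}$, $\{=,\parallel\}$ and $\{<\}$ lies in exactly two of the classes, missing $M_{99}$, $M_{81}$ and $M_{72}$ respectively. So none of the classes contains another, and maximality follows. All four basic relations lie in $M_{99}$, whereas $\{\parallel\}$ lies in neither of the other two classes.

□

One running time differs from the original. Cristani (1999, Theorem 5) states an $O(n^2)$ bound for $M_{99}$, which we do not prove and which the classification does not need. His analysis counts the computation of strong components, but not the repeated search for cycles containing one edge labelled $\{=,\parallel\}$. The next observation shows what such a bound would entail.

**Proposition 1** *If networks using only $<$ and $\parallel$ can be decided in $O(n^2)$ time, then so can the existence of a triangle in an $n$-vertex graph.*

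**Proof**

Give each vertex $a$ three variables $a_1,a_2,a_3$. For each ordered pair $(a,b)$ of adjacent vertices, impose $a_1<b_2$, $a_2<b_3$ and $a_1\parallel b_3$.

The transitive closure of the $<$ constraints is a strict order, and every solution respects it. In this order $b_3<a_1$ never holds, and $a_1<b_3$ holds iff $a$ and $b$ have a common neighbour. So the network is satisfiable iff no two adjacent vertices have a common neighbour.

□

To our knowledge, no $O(n^2)$ algorithm for triangle detection is known.

## 5. Conclusions

Each tractable subclass of MC-4 corresponds to one way of treating the pairs that the constraints leave unordered. In $M_{72}$ they may be made congruent, in $M_{99}$ left incomparable, and in $M_{81}$ ordered linearly. A set of relations that obstructs all three expresses Betweenness.

Geometry enters only through Lemma 1. Its construction uses simple polygons, and a scalene triangle has no nontrivial symmetry even among reflections. The classification is therefore unchanged if regions are restricted to simple polygons, or if congruence is taken with respect to all isometries of the plane.

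## References

Anger, F., Mitra, D., & Rodriguez, R. (1999). Satisfiability in nonlinear time: Algorithms and complexity. In *Proceedings of FLAIRS-99*.

Broxvall, M., & Jonsson, P. (1999). Towards a complete classification of tractability in point algebras for nonlinear time. In *Proceedings of CP-99*.

Broxvall, M., & Jonsson, P. (2003). Point algebras for temporal reasoning: Algorithms and complexity. *Artificial Intelligence, 149*, 179–220.

Cristani, M. (1999). The complexity of reasoning about spatial congruence. *Journal of Artificial Intelligence Research, 11*, 361–390.

Gallai, T. (1967). Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae, 18*, 25–66.

Golumbic, M. C., Kaplan, H., & Shamir, R. (1995). Graph sandwich problems. *Journal of Algorithms, 19*, 449–473.

Kompatscher, M., & Pham, T. V. (2016). A complexity dichotomy for poset constraint satisfaction. arXiv:1603.00082.

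Krokhin, A., Jeavons, P., & Jonsson, P. (2003). Reasoning about temporal relations: The tractable subalgebras of Allen's interval algebra. *Journal of the ACM, 50*, 591–640.

Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing, 8*, 111–114.

Santoro, N., Sidney, J. B., Sidney, S. J., & Urrutia, J. (1989). Geometric containment and partial orders. *SIAM Journal on Discrete Mathematics, 2*, 245–254.

Tarjan, R. E. (1972). Depth-first search and linear graph algorithms. *SIAM Journal on Computing, 1*, 146–160.

van Beek, P. (1992). Reasoning about qualitative temporal information. *Artificial Intelligence, 58*, 297–326.
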